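# Regularization Implies Sample Compression, but Proper Learnability Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learnable binary classes have sample compression schemes of bounded size, while learnable multiclass classes need not. We ask which ways of learning a multiclass class guarantee such a scheme. We show that regularization does: if a class is PAC learned by choosing the simplest hypothesis consistent with the sample, for any fixed ranking of hypotheses by simplicity, then it has a bounded compression scheme. This extends the Moran–Yehudayoff theorem beyond uniform convergence. In contrast, we construct a class of DS dimension 1 that is learned by an empirical risk minimizer, and whose optimal compression size on samples of size $m$ is $(1+o(1))\log_2 m$.

## 1 Introduction

A sample compression scheme keeps a few examples from a labeled sample, in such a way that all the labels can be recovered from them. A regularized learner picks the simplest hypothesis that fits the sample. The hard-margin support vector machine does both, since it minimizes a norm and its solution is determined by the support vectors. We show that the link between the two ideas survives without any geometry.

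Littlestone and Warmuth [LW86] proved that compression implies learnability, and asked about the converse. For binary classes, Moran and Yehudayoff [MY16] obtained a *bounded* scheme, meaning one whose size does not depend on the sample size $m$. Their bound was exponential in the VC dimension, and has recently been made near-quadratic [CGJ+26].

Multiclass learnability is characterized by the DS dimension [DS14, BCD+22], and here the converse fails. Building on [AHHM22], Pabbaraju [Pab24] gave a class of DS dimension 1 that requires compression size $(\log m)^{1-o(1)}$. The worst case at DS dimension $d$ is now known to be $\Theta(d\log m)$ [Pab26a, Pab26b].

Section 2.4 of [Pab24] names three ingredients of the binary proof that are missing with infinitely many labels: uniform convergence, proper learners, and a bounded dual dimension. What happens if we put them back? Uniform convergence is known to suffice for bounded compression [DMY16]. But it is only the strongest in a sequence of conditions on empirical risk minimizers (ERMs):

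$$\text{uniform convergence}\Rightarrow\text{a regularized ERM learns}\Rightarrow\text{some ERM learns}\Rightarrow\text{a proper learner learns}.$$

For binary classes these are all equivalent to learnability. In the multiclass case, such learning principles have been separated from one another [DSBS15, DS14, ADS+26]. To our knowledge, it has not been asked where along this sequence compression is lost. We show that it is lost at the second arrow.

**Theorem 1 (Regularization ⇒ Compression).** *If a class is PAC learned by a regularizer (Definition 3), then it has a sample compression scheme of bounded size. The size depends only on the sample complexity of the regularizer.*

The class may be partial, and the regularizer may range over hypotheses outside the class. Under uniform convergence, every well-ordering of the class is a successful regularizer. Theorem 1 therefore contains the qualitative results of [MY16, DMY16]. Its hypothesis is strictly weaker, as the class separating good from bad ERMs in [DSBS15] shows.

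**Theorem 2 (Proper Learnability ⇏ Compression).** *For every function $b:\mathbb N\to\mathbb N$, there is a total class $\bar{\mathcal H}$ with countable domain and label space that satisfies:*

1. *The DS dimension and the dual DS dimension of $\bar{\mathcal H}$ are both 1.*
2. *$\bar{\mathcal H}$ has a proper compression scheme that keeps at most $\log_2 m+3$ examples and one bit. In particular, a deterministic ERM learns $\bar{\mathcal H}$.*
3. *For all large $m$, every scheme (proper or not) that uses at most $b(m)$ bits keeps more than $\log_2 m-2\log_2\log_2 m$ examples from some realizable sample of size $m$.*

Taking $b(m)=m$ gives optimal compression size $(1+o(1))\log_2m$. Thus the worst possible order of growth persists when the other two missing ingredients are both restored.

## 2 Preliminaries and Background

The domain is $\mathcal X$ and the label space is $\mathcal Y$. As in [Pab24], a bar marks a total class.

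### 2.1 Concept Classes and DS Dimension

A *partial concept* [AHHM22] maps $\mathcal X$ to $\mathcal Y\cup\{\star\}$, where $\star$ means undefined. A sample is a nonempty finite sequence in $\mathcal X\times\mathcal Y$. It is *realizable* if some concept in the class agrees with all of it.

**Definition 1 (DS dimension [DS14]).** A total class *DS-shatters* $(x_1,\dots,x_d)$ if its restriction to these points contains a finite nonempty set of patterns in which, for every $i$, every pattern has a neighbor differing from it in coordinate $i$ only. The DS dimension is the largest such $d$. The dual DS dimension is defined by exchanging the roles of points and hypotheses.

### 2.2 Sample Compression Schemes

**Definition 2 (Sample compression).** A scheme consists of maps $\kappa$ and $\rho$. For a realizable sample $S$, $\kappa(S)$ is a sequence of examples from $S$ together with a bit string, and $\rho(\kappa(S))\in\mathcal Y^{\mathcal X}$ agrees with $S$. The size is the larger of the number of examples and the number of bits. The scheme is *proper* if $\rho$ outputs members of the class.

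If the size is $O(\log m)$, then $\rho\circ\kappa$ is a PAC learner [LW86, DMY16].

### 2.3 Regularizers

**Definition 3 (Regularizer).** A regularizer is a linear order on a set $\mathcal G\subseteq\mathcal Y^{\mathcal X}$ such that every realizable sample $S$ has a least consistent hypothesis $A(S)\in\mathcal G$. It *learns* the class with sample complexity $n_A(\cdot)$ if
$$\mathbb E_{S\sim D^n}[\mathrm{err}_D(A(S))]\le\varepsilon$$
for all $\varepsilon>0$, all $n\ge n_A(\varepsilon)$, and all distributions $D$ supported on a realizable sample.

This includes minimizing a real-valued penalty over consistent hypotheses, with ties broken by a fixed well-order. That rule is called *hard structural risk minimization* in [ADS+26].

One cannot prove Theorem 1 by finding a short subsample on which $A$ has the same output, in the style of order compression schemes [DKSZ16]. For singletons over $\mathbb N$ in their natural order, deleting any example from $(1,0),\dots,(m,0)$ changes the output.

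### 2.4 Acyclic Groups

Let a group be generated by a set $E$. A *coset cycle* of length $r\ge2$ is a sequence $(g_i,\alpha_i)_{i\in\mathbb Z_r}$ of group elements $g_i$ and sets $\alpha_i\subseteq E$ such that, for all $i$,
$$g_{i+1}\in g_i\langle\alpha_i\rangle,\qquad g_i\langle\alpha_{i-1}\cap\alpha_i\rangle\cap g_{i+1}\langle\alpha_i\cap\alpha_{i+1}\rangle=\emptyset .$$

**Theorem 3 (Otto [Ott12]; see also [Ott18, Sections 3 and 5]).** *For every finite $E$ and every $N$, there is a finite group generated by $E$, as a set of distinct nontrivial involutions, with no coset cycle of length at most $N$.*

## 3 Upper Bound via Covering Pairs

Let $A$ be a successful regularizer, and fix integers
$$n\ge\max\{2,\ n_A(2^{-11})\},\qquad \ell\ge\max\{2n\ln(4n),\ n_A(1/(16n))\}.$$
Fix a realizable sample $S$, regarded as a set. A *pair* is an element of $S\times S$, and a hypothesis *covers* it if it is correct on both examples. A hypothesis is *short* if it equals $A(S')$ for some $S'\subseteq S$ with $|S'|\le n+2\ell$.

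We will show that boundedly many short hypotheses cover all pairs, which yields a compression scheme. If they do not, we find $2n$ groups of examples such that $A$ does badly on each group when trained on the others. This contradicts learning from $n$ examples.

### 3.1 Prefixes

Let $\mathcal F=\{A(S'):\emptyset\ne S'\subseteq S\}$, a finite ordered set. For $\tau\subseteq S$, let $\mathcal F_\tau$ consist of its members consistent with $\tau$. A *prefix* is an initial segment $\mathcal J$ of some $\mathcal F_\tau$ with $|\tau|\le n$. A set or sequence of pairs is a *face* of $\mathcal J$ if a single member of $\mathcal J$ covers all of it. Since $A$ returns the least consistent hypothesis, whenever $\tau\cup\sigma\neq\emptyset$,

$$\text{if the examples of }\sigma\text{ all occur in one face of }\mathcal J,\text{ then }A(\tau\cup\sigma)\in\mathcal J. \tag{1}$$

For a distribution $\mu$ on pairs, write $\mu(h)$ for the mass of the pairs that $h$ covers.

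**Lemma 1 (Random pairs escape a prefix).** *If $\mu(h)\le1-1/n$ for all $h$ in a prefix $\mathcal J$, then $\ell$ independent pairs from $\mu$ form a face with probability at most $1/2$.*

*Proof.* Let $\mathcal J$ be an initial segment of $\mathcal F_\tau$. Turn each drawn pair into one example as follows. With probability $1/2$, take a uniform element of $\tau$. Otherwise, take a random coordinate of the pair. If $\tau$ is empty, always do the latter. This gives an i.i.d. sample $S'$ from a distribution $D$ on $S$, under which every $h\in\mathcal J$ has error at least $1/(4n)$.

By Markov's inequality, $\Pr[A(S')\in\mathcal J]\le1/4$. Also, $\Pr[\tau\not\subseteq S']\le ne^{-\ell/(2n)}\le1/4$. If the pairs form a face, one of these two events occurs, by (1). ∎

The next two lemmas are combinatorial consequences of Lemma 1, proved in Appendix A. They replace uniform convergence for the class and for its dual. Call a set of pairs *good* for $\mathcal J$ if each of its subsets of size at most $n$ is a face.

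**Lemma 2 (Sparsification).** *There is $M=O(\ell^2\log\ell)$ with the following property. If $\mu(h)\le1/8$ for all $h$ in a prefix $\mathcal J$, then with probability at least $127/128$, no $h\in\mathcal J$ covers more than half of $M$ independent pairs from $\mu$.*

**Lemma 3 (Partition).** *There is $K=2^{2^{O(\ell)}}$ with the following property. If a random member of a prefix $\mathcal J$, under some distribution, covers each pair in a set $P$ with probability at least $1/64$, then $P$ can be partitioned into at most $K$ sets that are good for $\mathcal J$.*

### 3.2 Building One Group

In the next lemma, $T$ is the new group, $\tau$ represents training examples from earlier groups, and $\sigma$ represents those from later groups. The proof finds an equilibrium among the different $\tau$, in a spirit similar to committee selection with ranked preferences [JMW20].

**Lemma 4.** *Let $P$ be a nonempty set of pairs, and let $\nu$ be a distribution on $v$ subsets of $S$, each of size at most $n$. There exist a multiset $T$ of $2M$ examples occurring in $P$, at most $v$ short hypotheses, and at most $(K+1)^v$ nonempty sets $P'\subseteq P$ such that:*

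1. *Every pair in $P$ is covered by one of these hypotheses or lies in one of these sets.*
2. *For each $P'$, the following holds with probability at least $1/128$ over $\tau\sim\nu$. For every set $\sigma$ of at most $n$ examples occurring in $P'$, with $\tau\cup\sigma\ne\emptyset$, the hypothesis $A(\tau\cup\sigma)$ errs on at least a quarter of $T$.*

*Proof.* Let $\mu$ be a distribution on $P$. For each $\tau$, list $\mathcal F_\tau$ as $h_1<\dots<h_r$, and set
$$a_0=0,\qquad a_i=\min\Big\{\tfrac1{16},\ \max_{i'\le i}\mu(h_{i'})\Big\},\qquad \pi_\tau(h_i)=16(a_i-a_{i-1}).$$
Since $A(S)\in\mathcal F_\tau$, we have $a_r=1/16$. So $\pi_\tau$ is a probability distribution, and it depends continuously on $\mu$. If $a_i>a_{i-1}$, then $\mu(h_i)\ge a_i$. Hence
$$\mathbb E_{h\sim\pi_\tau}[\mu(h)]\ge16\sum_i(a_i-a_{i-1})a_i\ge8\sum_i(a_i^2-a_{i-1}^2)=\tfrac1{32}.$$

Let $c_\mu(p)$ be the probability that $h$ covers $p$, where $\tau\sim\nu$ and $h\sim\pi_\tau$. Apply Kakutani's fixed point theorem to the map sending $\mu$ to the distributions supported on the minimizers of $c_\mu$ in $P$, and let $\mu$ be a fixed point. The minimum of $c_\mu$ then equals its $\mu$-average, so
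$$c_\mu(p)\ge\tfrac1{32}\quad\text{for every }p\in P. \tag{2}$$

Let $g_\tau$ be the first member of $\mathcal F_\tau$ with $\mu(g_\tau)\ge1/16$. Then $\pi_\tau$ is supported on hypotheses $h\le g_\tau$. There are two cases.

- If $\mu(g_\tau)\le1/8$, put $\mathcal J_\tau=\{h\in\mathcal F_\tau:h\le g_\tau\}$.
- Otherwise, put $\mathcal J_\tau=\{h\in\mathcal F_\tau:h<g_\tau\}$ and *select* $g_\tau$.

Every selected $g_\tau$ is short. Indeed, condition $\mu$ on the pairs that $g_\tau$ covers. Each member of $\mathcal J_\tau$ then covers mass at most $1/2$. By Lemma 1, some $\ell$ pairs covered by $g_\tau$ do not form a face of $\mathcal J_\tau$. On their examples together with $\tau$, the output of $A$ is $g_\tau$.

Discard from $P$ all pairs covered by a selected hypothesis. Let $P_\tau$ be the set of remaining pairs $p$ with
$$\pi_\tau\{h\in\mathcal J_\tau:h\text{ covers }p\}\ge1/64 .$$
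By (2), every remaining pair lies in $P_\tau$ with probability at least $1/64$ over $\tau$. Lemma 3 splits each nonempty $P_\tau$ into at most $K$ good sets. Together with the complement of $P_\tau$, these partition the remaining pairs. Let the sets $P'$ be the nonempty parts of the common refinement of these $v$ partitions. Item 1 holds, and each $P'$ is good for $\mathcal J_\tau$ with probability at least $1/64$.

In both cases above, $\mu(h)\le1/8$ on $\mathcal J_\tau$. By Lemma 2 and averaging, there are $M$ pairs from the original $P$ such that, with probability at least $127/128$ over $\tau$, no member of $\mathcal J_\tau$ covers more than half of them. Let $T$ consist of their $2M$ coordinates.

Both events hold with probability at least $1/128$. When they do, (1) gives $A(\tau\cup\sigma)\in\mathcal J_\tau$, so this hypothesis errs on at least $M/2$ members of $T$. ∎

### 3.3 Putting Things Together

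*Proof of Theorem 1.* We grow a tree. A node at level $j$ carries multisets $T_1,\dots,T_{j-1}$ and a nonempty set $P_j$ of pairs. The root is at level 1 and carries $P_1=S\times S$.

At a node of level $j\le2n$, define $\nu_j$ by $n$ independent trials. Each trial picks $i$ uniformly from $[2n]\setminus\{j\}$ and, if $i<j$, draws a uniform member of $T_i$. Let $\tau$ be the set of examples drawn. There are at most $(4nM+1)^n=2^{O(\ell)}$ possible outcomes. Apply Lemma 4 to $P_j$ and $\nu_j$. Record the short hypotheses, put $T_j=T$, and create a child with $P_{j+1}=P'$ for each $P'$.

We claim that no node has level $2n+1$. Suppose one does, and let $D$ pick a uniform index in $[2n]$ and then a uniform member of the corresponding multiset. Draw $n$ training examples and a test example from $D$, and condition on the test index being $j$. With probability $(1-\frac1{2n})^n\ge\frac12$, no training index equals $j$. Given this, the training set is $\tau\cup\sigma$, where $\tau\sim\nu_j$ and $\sigma$ comes from the $T_i$ with $i>j$. The examples of $\sigma$ occur in $P_{j+1}$, because the sets $P_i$ are nested. By Lemma 4, the expected error is at least
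$$\tfrac12\cdot\tfrac1{128}\cdot\tfrac14=2^{-10},$$
contrary to the choice of $n$.

So the tree has at most $2n$ levels, and the recorded hypotheses $h_1,\dots,h_Q$ cover every pair. Each node has at most $2^{2^{O(\ell)}}$ children, and hence $Q\le2^{2^{O(\ell)}}$.

Let $I(x,y)=\{i:h_i(x)=y\}$ and $\mathcal I=\{I(x,y):(x,y)\in S\}$. Any two members of $\mathcal I$, equal or not, intersect. For a fixed $x$, the sets $I(x,y)$ for different $y$ are disjoint. Thus at most one label $y$ has $I(x,y)\in\mathcal I$.

The compressor sends the subsamples defining $h_1,\dots,h_Q$, their boundaries, and $2^Q$ bits specifying $\mathcal I$. At $x$, the reconstructor outputs the label $y$ with $I(x,y)\in\mathcal I$, or a default label if there is none. This is correct on all of $S$, and its size is bounded in terms of $\ell$. ∎

## 4 Lower Bound via Acyclic Groups

The hard samples for Theorem 2 have $m$ examples arranged in a tournament. Each example gives no information about the labels of those that beat it, so a short subsample always leaves some label undetermined. The main work is to enlarge the supports of the concepts until the class is properly learnable. For this we use a locally tree-like system of cosets. Coset complexes without short cycles were used for a different separation in [BCD+22].

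### 4.1 The Construction

Fix $m\ge2$ and a tournament on $[m]$, and let $I_j$ be the set of vertices that beat $j$. For large $m$, choose the tournament so that any $k=\lfloor\log_2m-2\log_2\log_2m\rfloor$ vertices are all beaten by some vertex. A random tournament has this property with positive probability [Erd63], since $\binom mk(1-2^{-k})^{m-k}<1$.

Next, fix a *schedule* $B_0=[m],B_1,\dots,B_L$ of subsets of $[m]$ with the following property.

> **(S)** If $B_t\ne\emptyset$, every sequence of at most $2t+4$ proper subsets of $B_t$ is a subsequence of $B_{t+1},\dots,B_L$.

To build it, start with $B_0$ and go through $s=m-1,\dots,0$. If the current last index is $t$, append $2t+4$ copies of the list of all subsets of size at most $s$.

Put $q=(m+1)^m2^{b(m)+1}$. Let $G$ be given by Theorem 3 with $E=[m]\times[q]$ and $N=6L+9$. For $B\subseteq[m]$, let $G_B=\langle B\times[q]\rangle$. A *cell of type $B$* is a left coset of $G_B$. A *chain* is a sequence of cells in which consecutive cells meet. It is *closed* if its last cell also meets its first. The absence of coset cycles gives:

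> **(C1)** If cells of types $B$ and $B'$ meet, their intersection is a cell of type $B\cap B'$.
>
> **(C2)** In a closed chain of $r$ cells, with $3\le r\le N$, some three cyclically consecutive cells have a common point.

For (C1), use length 2, with $g_0$ and $g_1$ in the intersection. For (C2), choose $g_i$ in the intersection of the $(i-1)$-th and $i$-th cells.

By (C1), a cell has a unique type, and a proper subcell has a strictly smaller type. By (C1) and the case $r=3$ of (C2), any family of pairwise meeting cells has a common point.

An *example of index $j$* is a cell $u$ of type $I_j$. Its instance $x(u)$ is the cell of type $I_j\cup\{j\}$ containing it, and its label is $u$ itself. Either type determines $j$. A cell *blocks* $u$ if it meets $u$ and its type contains $j$. A *$u$-chain* is a chain in which no cell blocks $u$. We will use three immediate facts:

- An example does not block itself.
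- A subcell of a cell that does not block $u$ does not block $u$.
- Two examples cannot both block each other, by the tournament property.

Define $R_0(u)=u$. Obtain $R_t(u)$ from $R_{t-1}(u)$ by adding every cell of type $B_t$ that meets $R_{t-1}(u)$ and does not block $u$. Each point of $R_t(u)$ is joined to $u$ by a $u$-chain inside $R_t(u)$ with at most $t+1$ cells, including $u$.

For $g\in G$, define the partial concept
$$h_g(x)=\begin{cases}u&\text{if }x(u)=x\text{ and }g\in R_L(u),\\ \star&\text{if there is no such }u.\end{cases}$$
Lemma 6(a) below shows that this is well defined. Let $\mathcal H_m=\{h_g:g\in G\}$.

Call a subset of $G$ *linked* if any two of its points are joined by a chain of at most $2L+1$ cells inside it. All cells and all sets $R_t(u)$ are linked. The next lemma, proved in Appendix B, says that they behave like subtrees of a tree.

**Lemma 5.**

*(a) Suppose both end cells of a chain of fewer than $N$ cells meet a cell $Z$. Then it has a subsequence with the same ends whose intersections with $Z$ are cells forming a chain.*

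*(b) Three pairwise meeting linked sets have a common point.*

*(c) At most one cell of a given type meets both of two disjoint linked sets.*

**Lemma 6.**

*(a) Let $x(u)=x(v)$. Suppose a $u$-chain starting at $u$ and a $v$-chain starting at $v$, each with at most $2L+4$ cells, end in cells that meet. Then $u=v$.*

*(b) Let $g\in R_t(u)\cap R_t(v)$. After possibly exchanging $u$ and $v$, there is a $u$-chain of at most $t+2$ cells whose first cell contains $g$ and whose last cell is $v$.*

*Proof.* (a) Write $x=x(u)$, and let $j$ be its index. We first show that every cell $C$ of the $u$-chain satisfies $C\cap x\subseteq u$. If $C$ meets $x$, Lemma 5(a) gives a $u$-chain of subcells of $x$ from $u$ to $C\cap x$. Any of these subcells that meets $u$ has type omitting $j$, hence contained in $I_j$, and so lies inside $u$. By induction along the chain, they all lie inside $u$. The same argument applies to $v$.

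Now join the two chains and apply Lemma 5(a) with $x$. The result is a chain from $u$ to $v$ in which each cell lies inside $u$ or inside $v$. So $u$ meets $v$, and since they have the same type, $u=v$.

(b) Assume that $v$ does not block $u$. If they meet, append $v$ to a $u$-chain of at most $t+1$ cells from $g$ to $u$. Otherwise, take a $v$-chain of at most $t+1$ cells from $g$ to $v$. If none of its cells meets $u$, it is a $u$-chain. If one does, cut the chain after that cell and append $u$. This gives a $v$-chain ending at $u$. ∎

### 4.2 A Proper Compression Scheme

Let $U$ be a nonempty set of examples realizable by $\mathcal H_m$. Let $t$ be the first time at which the sets $R_t(u)$, $u\in U$, pairwise meet.

If $t=0$, put $Z=G$. Otherwise, choose $u_1,u_2\in U$ with $R_{t-1}(u_1)\cap R_{t-1}(u_2)=\emptyset$. Every point of $R_t(u_1)\cap R_t(u_2)$ lies in a cell of type $B_t$ meeting both of these disjoint sets. By Lemma 5(c), there is only one such cell. Call it $Z$, and note that $u_1,u_2$ determine it. In either case, $Z$ has type $B_t\ne\emptyset$.

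**Lemma 7.** *Every $u\in U$ is blocked by $Z$ or satisfies $Z\subseteq R_t(u)$. Moreover, the sets $R_t(u)$, $u\in U$, have a common point.*

*Proof.* If $t=0$, then $Z$ blocks every example. If $t\ge1$, Lemma 5(b) shows that $R_t(u)$ meets $R_t(u_1)\cap R_t(u_2)\subseteq Z$. Hence $Z$ meets $R_{t-1}(u)$, and it is added unless it blocks $u$.

For the second claim, we prove by induction on $|U|$ that a common point can be found in any cell $F$ meeting all members of $U$. If $t=0$, we have a family of pairwise meeting cells, and are done.

If $t\ge1$, Lemma 5(b) applied to $R_t(u_1),R_t(u_2),F$ shows that $Z$ meets $F$. Let $V$ be the set of members of $U$ blocked by $Z$. At least one of $u_1,u_2$ is not in $V$, because their sets first meet at time $t$, inside $Z$. Every member of $V$ meets $Z$ and $F$, and hence meets the cell $Z\cap F$. The first pairwise meeting time of $V$ is at most $t$. By induction (or trivially, if $V$ is empty), some point of $Z\cap F$ lies in $R_t(u)$ for all $u\in V$. By the first claim, it lies in the other sets too. ∎

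**Lemma 8.** *There are $w_1,\dots,w_s\in U$, with $s\le\log_2|U|+1$, such that*
$$\emptyset\ne Z\cap w_1\cap\dots\cap w_s\subseteq\bigcap_{u\in U}R_L(u).$$

*Proof.* By Lemma 7, we need only deal with the set $V$ of examples blocked by $Z$. Fix $g\in\bigcap_{u\in U}R_t(u)$. Let $\Sigma(u)$ be the union of all $u$-chains of at most $t+2$ cells whose first cell contains $g$. Note that $u\subseteq\Sigma(u)$. For $u,w\in V$, say that $w$ *settles* $u$ if $w$ meets $\Sigma(u)$ and does not block $u$.

*If $w$ settles $u$, then $w\cap Z\subseteq R_L(u)$.* Going through $g$ gives a $u$-chain from $u$ to $w$ with at most $(t+1)+(t+2)+1=2t+4$ cells. Lemma 5(a) turns it into a $u$-chain of subcells of $Z$, from $u\cap Z$ to $w\cap Z$. None of these equals $Z$, since $Z$ blocks $u$. Their types are therefore proper subsets of $B_t$. By (S), the growth of $u$ adds these cells one after another.

*Every nonempty $V'\subseteq V$ contains a $w$ that settles at least half of $V'$ and meets every member of $V'$ that it does not settle.* Write $u\prec v$ if $v\cap\Sigma(u)=\emptyset$. In that case, the chains defining $\Sigma(u)$ are also $v$-chains, so $\Sigma(u)\subseteq\Sigma(v)$. It follows that $\prec$ is a strict partial order. For each $v\in V'$, choose a minimal element $\phi(v)\preceq v$ of $V'$.

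Take any $v,v'\in V'$, possibly equal. By Lemma 6(b), after possibly exchanging them, $\phi(v')$ lies inside $\Sigma(\phi(v))$ and does not block $\phi(v)$. Then $\phi(v')$ settles $v$. This is immediate if $v=\phi(v)$. Otherwise, $\phi(v')$ lies inside $\Sigma(v)$ and is disjoint from $v$.

Counting ordered pairs, some $w=\phi(v')$ settles at least half of $V'$. Since $w$ is minimal, it meets $\Sigma(v)$ for every $v\in V'$. So if $w$ does not settle $v$, it blocks $v$, and in particular meets $v$. This proves the claim.

Apply the claim repeatedly to the examples not yet settled. It produces at most $\log_2|U|+1$ examples that together settle $V$. They meet pairwise and each meets $Z$, so they have a common point with $Z$. ∎

### 4.3 Putting Things Together

*Proof of Theorem 2.* Place the classes $\mathcal H_m$ on disjoint domains with disjoint labels, and extend each concept by $\star$ outside its own domain. Following the disambiguation idea of [Pab24], replace each value $h(x)=\star$ by a *private label* $(h,x)$. Let $\bar{\mathcal H}$ be the resulting total class.

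(1) No label is used at two instances, so the dual class cannot DS-shatter two hypotheses. Both dimensions are clearly at least 1.

Suppose that distinct instances $x,x'$ are DS-shattered. Each label in the witnessing patterns occurs with at least two different labels at the other instance. So no label is private, and both instances belong to one $\mathcal H_m$. Name them so that their indices satisfy $j'\notin I_j$. Then the cell $x$ blocks no example with instance $x'$: either its type omits $j'$, or $j=j'$ and $x\cap x'=\emptyset$.

For each pattern $(u,u')$, Lemma 6(b) yields either (i) a $u$-chain from $u$ to $u'$, or (ii) a $u'$-chain from $u'$ to $u$, with at most $2L+3$ cells. A chain of kind (ii) can be extended by $x$. By Lemma 6(a), at most one label $u'$ ever occurs in case (ii). Take another label at $x'$. All its patterns are of kind (i), so by Lemma 6(a) it occurs with only one label $u$. This is a contradiction.

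(2) If the sample contains a private label, keep that example, which identifies the concept. Otherwise, the sample is a realizable set $U$ for one of the partial classes. Keep $u_1,u_2$ if $t\ge1$, followed by the examples of Lemma 8, and use one bit to say whether $t=0$. The reconstructor picks a point $g\in Z\cap w_1\cap\dots\cap w_s$ and outputs the completion of $h_g$. By Lemma 8, this agrees with $U$.

(3) In $\mathcal H_m$, the concept $h_g$ realizes the sample $S_g=(gG_{I_1},\dots,gG_{I_m})$. Suppose every $S_g$ is compressed to at most $k$ examples and $b(m)$ bits. There are at most $q$ choices for the sequence of retained indices and the bit string. So some set $\Omega\subseteq G$ with $|\Omega|\ge|G|/q$ shares one choice.

Let $j$ beat all the retained indices. Since $|G_{\{j\}}|>q$, some cell of type $\{j\}$ contains distinct $g,g'\in\Omega$. For every retained index $i$ we have $j\in I_i$, so $gG_{I_i}=g'G_{I_i}$. Thus $S_g$ and $S_{g'}$ have the same compression. Their $j$-th instances also coincide. Their $j$-th labels differ, because $G_{\{j\}}\cap G_{I_j}$ is trivial by (C1). The reconstruction is therefore wrong on one of the two samples. ∎

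## 5 Discussion

A successful ERM guarantees bounded compression when its choices follow one fixed ranking of hypotheses, but need not do so otherwise. We close with two other ways of relaxing that ranking.

### 5.1 Local Regularizers

A *local* regularizer [ADD+24] ranks hypotheses separately at each test point. Such regularizers do not learn every learnable class [Hou26, ADS+26]. Our construction shows that, even when they succeed, bounded compression need not follow.

Replace $R_L(u)$ by $u$ in the definition of $h_g$. The proof of Theorem 2(3) is unchanged. At a test point, prefer consistent hypotheses whose label there is not private. We claim that this makes at most one leave-one-out error on any realizable sample.

If a private label remains in the training set, it identifies the target. Now suppose no label is private, and leave out an example $u$ of index $j$. If another example $w$ has an index that $j$ does not beat, then $w\cap x(u)\subseteq u$, and the prediction is correct. So an error requires $j$ to beat the index of every other example, which happens at most once. By symmetry, the expected error from $n$ examples is at most $1/(n+1)$.

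### 5.2 Weighted Regularizers and the Size of the Scheme

Theorem 1 does not cover learners that trade training error against a penalty, since (1) fails for them. Its bound is also large: the number of examples is doubly exponential in $\ell$, and the number of bits is triply exponential.

**Open Problem 1.** Does learnability by minimizing empirical risk plus a weighted penalty imply bounded compression? Can the size in Theorem 1 be made polynomial in $\ell$?

## References

- [ADD+24] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. COLT 2024.
- [ADS+26] J. Asilis, S. Dughmi, V. Sharan, A. Sun, S.-H. Teng, C. Wang. Algorithmic principles for multiclass learning are hard to come by: limits of regularization and proper learning. arXiv:2608.26516.
- [AHHM22] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
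- [BCD+22] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS 2022.
- [BMS15] J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. J. AMS, 2015.
- [BS23] E. Blais, C. Seth. Testing graph properties with the container method. FOCS 2023.
- [CGJ+26] Y. Cai et al. Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
- [DKSZ16] M. Darnstädt, T. Kiss, H. U. Simon, S. Zilles. Order compression schemes. Theor. Comput. Sci., 2016.
- [DMY16] O. David, S. Moran, A. Yehudayoff. On statistical learning via the lens of compression. arXiv:1610.03592.
- [DS14] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT 2014.
- [DSBS15] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. JMLR, 2015.
- [Erd63] P. Erdős. On a problem in graph theory. Math. Gazette, 1963.
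- [Hou26] E. Hou. Local regularization does not characterize multiclass PAC learnability. arXiv:2607.23449.
- [JMW20] Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC 2020.
- [LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- [MY16] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. J. ACM, 2016.
- [Ott12] M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. J. ACM, 2012.
- [Ott18] M. Otto. Acyclicity in finite groups and groupoids. arXiv:1806.08664.
- [Pab24] C. Pabbaraju. Multiclass learnability does not imply sample compression. ALT 2024. arXiv:2308.06424.
- [Pab26a] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
- [Pab26b] C. Pabbaraju. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533.
- [ST15] D. Saxton, A. Thomason. Hypergraph containers. Invent. Math., 2015.
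- [Wag80] S. Wagon. A bound on the chromatic number of graphs without certain induced subgraphs. J. Combin. Theory Ser. B, 1980.

## A Proofs of Lemmas 2 and 3

### A.1 Sparsification via Containers

We use an elementary dense case of the container method [BMS15, ST15], combined with sampling as in [BS23].

Let $C$ be a set of pairs with $\mu(C)>1/4$, and let $\mu_C$ be $\mu$ conditioned on $C$. For a sequence $\sigma$ of $i\le\ell$ pairs, let $f(\sigma)$ be the probability that $\sigma$, followed by $\ell-i$ independent draws from $\mu_C$, is not a face. Since $\mu_C(h)\le1/2$ on $\mathcal J$, Lemma 1 gives $f(\emptyset)\ge1/2$.

Call $\sigma$ *active* if $i<\ell$ and $f(\sigma)\ge\frac{\ell-i}{2\ell}$. The empty sequence is active. For active $\sigma$, put
$$C^\sigma=\Big\{p\in C: f(\sigma p)\le\tfrac{\ell-i-1}{2\ell}\Big\}.$$
Averaging over $p$ gives $f(\sigma)\le\frac{\ell-i-1}{2\ell}+\mu_C(C\setminus C^\sigma)$. Hence $\mu(C^\sigma)\le(1-\frac1{2\ell})\mu(C)$.

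Given a face $W\subseteq C$, let $\sigma$ be a longest active sequence with entries in $W$. Then $W\subseteq C^\sigma$. This follows from maximality if $i+1<\ell$, and from $f(\sigma p)=0$ for $p\in W$ if $i+1=\ell$.

Start from $C=S\times S$ and repeat this step while $\mu(C)>1/4$. It stops within $3\ell$ rounds, since $e^{-3/2}<1/4$. Thus every face lies in a *container* of mass at most $1/4$, determined by at most $3\ell$ sequences of fewer than $\ell$ of its own pairs.

Now draw $M\ge24\ell^2$ pairs. The drawn pairs covered by any one $h\in\mathcal J$ form a face. Its container has one of at most $(M+1)^{3\ell^2}$ descriptions by positions in the draw. Fix a description, and condition on the at most $3\ell^2$ pairs it names. If they define a container, each other pair falls in it independently with probability at most $1/4$. For it to hold more than $M/2$ pairs, more than $3M/8$ of these others must fall in it. By Hoeffding's inequality, this has probability at most $e^{-M/32}$. Finally, $(M+1)^{3\ell^2}e^{-M/32}\le1/128$ for a suitable $M=O(\ell^2\log\ell)$. ∎

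### A.2 Partitioning via Density Increment

This is a weighted hypergraph version of Wagon's coloring argument for graphs without a large induced matching [Wag80].

Call $P$ *$a$-dense* if some distribution $\pi$ on $\mathcal J$ covers each of its pairs with probability at least $a$. We claim that such a set is the union of one good set and at most $(n\ell^2+1)^\ell$ sets that are $a'$-dense, where
$$a'=a\big(1+\tfrac12(a/2)^\ell\big).$$
This proves the lemma. Starting from $a=1/64$, the density exceeds 1 after $2^{O(\ell)}$ rounds, so only empty sets remain. We have then covered $P$ by $2^{2^{O(\ell)}}$ good sets, and subsets of good sets are good.

Write $\pi(\sigma)$ for the probability that $h\sim\pi$ covers all pairs of $\sigma$. We construct non-faces $W_1,W_2,\dots$, each of size at most $n$. A *transversal* of $W_1,\dots,W_i$ is a sequence, possibly empty, that takes one pair from each of some of these sets. Let $P_i$ consist of those $p\in P$ such that
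$$\pi(\sigma p)\ge\tfrac a2\,\pi(\sigma)\quad\text{for all transversals }\sigma\text{ of }W_1,\dots,W_i\text{ with }|\sigma|<\ell. \tag{3}$$
In particular, $P_0=P$. If $P_i$ is not good, choose a non-face $W_{i+1}\subseteq P_i$ of size at most $n$. By induction, every transversal of length at most $\ell$ has $\pi(\sigma)\ge(a/2)^{|\sigma|}$, and so is a face.

Suppose we construct $\ell^2$ sets. Let $\mu$ pick one of them uniformly, and then a uniform pair in it. Each $h\in\mathcal J$ misses a pair in every $W_i$, so $\mu(h)\le1-1/n$. But $\ell$ draws use distinct indices with probability at least $1-\binom\ell2/\ell^2>1/2$, and they then form a face. This contradicts Lemma 1. So some $P_i$ with $i<\ell^2$ is good.

Group the pairs of $P\setminus P_i$ by a transversal $\sigma$ for which (3) fails. There are at most $(n\ell^2+1)^\ell$ groups. Consider a nonempty group, and put $\beta=\pi(\sigma)\ge(a/2)^\ell$. We have $\beta<1$, since otherwise $\pi(\sigma p)=\pi(p)\ge a$. Condition $\pi$ on not covering all of $\sigma$. Each pair in the group is then covered with probability at least
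$$\frac{a-a\beta/2}{1-\beta}\ge a(1+\beta/2)\ge a' .$$
This proves the claim. ∎

## B Proof of Lemma 5

(a) Take a shortest subsequence that is a chain with the same ends. Its nonconsecutive cells are disjoint. Suppose one of its cells misses $Z$. Take a maximal run of cells missing $Z$, the two cells bordering that run, and $Z$. These form a closed chain of between 4 and $N$ cells, no three consecutive of which have a common point. This contradicts (C2). So every cell meets $Z$, and by the case $r=3$ of (C2), consecutive cells meet inside $Z$.

(b) There is a closed chain of at most $6L+3$ cells made of three consecutive nonempty arcs, lying inside the three sets respectively. Take a shortest such chain. By (C2), three consecutive cells have a common point. If the middle cell were not alone in its arc, we could delete it. So the three cells belong to three different arcs, and their common point lies in all three sets.

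(c) Let $R,R'$ be the disjoint linked sets. Suppose that distinct cells $Z,Z'$ of the same type meet both. Then $Z\cap Z'=\emptyset$. Take a shortest closed chain consisting of $Z$, a nonempty arc inside $R$, then $Z'$, and a nonempty arc inside $R'$. It has at most $4L+4$ cells, so three consecutive cells have a common point. The middle one is not $Z$ or $Z'$, because $R\cap R'=\emptyset$. It is not alone in its arc, because $Z\cap Z'=\emptyset$. It can therefore be deleted, contradicting minimality. ∎
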